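# The Minimal Depth of Divide-and-Conquer Sequential Monte Carlo for the Critical Ising Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide-and-conquer sequential Monte Carlo merges independent particle populations along a tree, whose depth governs the parallel running time. We determine how shallow a binary tree can be if the method, with $N$ particles per node, is to sample the Ising model on the $M\times M$ torus accurately in total variation. Let $M\to\infty$ through powers of two, with $N\ge M^3$ and $\log N=M^{o(1)}$. At any fixed finite temperature above the critical one, the least depth has order $M/\log N$. At the critical temperature it is
$$\frac{M}{\log N}\,2^{(1+o(1))\log M/\log\log N}.$$
The lower bounds hold for all binary trees, auxiliary targets and merging rules. They also allow MCMC moves, if a node is charged one unit of depth for every $\log N$ sites that it may redraw. They are attained by the basic algorithm with exact marginals as targets, whose evaluation cost we do not count. At criticality the construction uses fractal seams. We also bound from below the amount of tempering needed to merge two halves of the critical torus.

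**Keywords:** Ising model, Lower bounds, Parallel sampling, Particle methods, Tree decompositions

## 1 Introduction

Lindsten et al. (2017) extended sequential Monte Carlo from chains of distributions to trees. Their method, D&C-SMC, approximates disjoint groups of variables by independent populations of $N$ particles and merges these populations on the way to the root. Disjoint subtrees can be processed simultaneously. If each particle operation has unit cost, the parallel running time on a tree $T$ is therefore $O(N\cdot\mathrm{depth}(T))$.

Their first experiment is the critical Ising model on an $M\times M$ torus, which they bisect recursively to obtain a tree of depth $O(\log M)$. They close by asking how a decomposition should best be chosen. We answer this question for the Ising model, with depth as the criterion and accurate sampling of the whole configuration as the goal.

A merge selects among $N^2$ pairs of particles, so it can supply only about $\log N$ units of dependence between its two sides. This suggests that a seam of length $M$ takes about $M/\log N$ successive merges to close. Above the critical temperature we show that this is the correct order.

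At the critical temperature it is too optimistic. Let $M$ be a power of two and $N=M^a$ with fixed $a\ge3$. The least depth of a binary tree is then
$$M^{1+(\log2+o(1))/\log\log M}.$$
The extra factor has a geometric cause. Critical spins are correlated at every scale, so two merged regions cannot run alongside each other for long at *any* resolution. We prove that the total length of the seams must consequently almost double whenever the resolution is refined by a factor of order $\log N$.

The lower bound assumes nothing about the shapes of the regions, the auxiliary targets or the rule for choosing pairs. The matching construction uses the simplest version of the algorithm, with exact marginals as targets. Its purpose is to show that the lower bound, including the base 2, is sharp.

Section 2 defines the class of samplers and reviews earlier work. Section 3 gives the construction and the main results. Section 4 treats normalizing constants and tempering, and Section 5 discusses limitations. The proofs are in Appendix A.

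## 2 Background and problem formulation

### 2.1 Problem formulation

Let $M\ge4$ be a power of two and let $\Lambda=(\mathbb Z/M\mathbb Z)^2$. The target is
$$\pi(\sigma)=Z^{-1}\exp\Big(\beta\sum_{x\sim y}\sigma_x\sigma_y\Big),\qquad\sigma\in\{-1,1\}^\Lambda,$$
where the sum runs over nearest-neighbour edges. The critical value is $\beta_c=\frac12\log(1+\sqrt2)$. We write $\pi_A$ for the marginal on $A\subset\Lambda$.

Distances are taken in the maximum norm, and $\Lambda_n(z)$ is the box of radius $n$ about $z$. Logarithms are natural. The positive constants $c$ and $C$ may change from line to line. Throughout,
$$k=\log N.$$

We measure the accuracy of a random configuration $X$ by its *overlap* with the target,
$$\mathrm{ov}(X)=\sum_\sigma\min\{\mathbb P(X=\sigma),\pi(\sigma)\}=1-\|\mathrm{Law}(X)-\pi\|_{\rm TV}.$$
Our lower bounds assume only that the overlap is at least $1/N$. Our constructions have overlap tending to one.

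### 2.2 Divide-and-conquer samplers

The basic method, D&C-SIR (Lindsten et al., 2017, Algorithm 2), takes the following form here. The leaves of a binary tree are the sites of $\Lambda$. Each node $t$ carries an unnormalized target $\gamma_t$ on the set $V_t$ of sites below it, with $\gamma_r=Z\pi$ at the root $r$.

A leaf draws $N$ independent uniform spins and weights them by $2\gamma_t$. A node with children $t_1,t_2$ draws $N$ independent pairs from the product of their weighted empirical distributions and weights them by $\gamma_t/(\gamma_{t_1}\gamma_{t_2})$. The estimate $\widehat Z_t$ is the average weight at $t$ times the estimates of its children, and $\widehat Z=\widehat Z_r$. The output $X$ is one root particle, chosen according to the weights.

The lower bounds use much less structure than this.

**Definition.** An *$N$-particle tree sampler* has a fixed finite rooted tree in which every node has at most two children. Each node $t$ has fixed sets $W_t\subset V_t\subset\Lambda$, with $V_r=\Lambda$. The sets $V_s$ of the children $s$ of $t$ are disjoint subsets of $V_t$, and $W_t$ contains all the remaining sites of $V_t$. Node $t$ returns at most $N$ random configurations on $V_t$, subject to two conditions.

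1. The populations returned by two siblings are independent.
2. For each child $s$ of $t$, every configuration returned by $t$ agrees on $V_s\setminus W_t$ with some configuration returned by $s$.

The output $X$ is one of the root's configurations. The *span* of the sampler is
$$\max_{\text{root-to-leaf paths}}\ \sum_{t\text{ on the path}}\big(1+|W_t|/k\big).$$

Thus $W_t$ is the set of sites that node $t$ may draw or redraw. The span makes no charge for computing weights, for selecting particles, or for updating a site repeatedly within a node.

*Example (Variants of D&C-SMC).* For D&C-SIR, $W_t$ is empty at internal nodes, so for $k\ge1$ the span differs from the depth by at most 2. The same holds for mixture sampling, which examines all $N^2$ pairs, and for any other resampling scheme. Proposals at internal nodes and MCMC tempering are covered by including the affected sites in $W_t$.

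### 2.3 Facts about the Ising model

We use the Markov property, the FKG and Griffiths inequalities, and monotonicity in the boundary condition (Friedli and Velenik, 2017, Chapter 3). We also use the following results. Superscripts denote boundary conditions, and $\Lambda_n=\Lambda_n(0)$.

- **(I1)** At $\beta_c$, we have $\langle\sigma_0\rangle^+_{\Lambda_n}\le C(1+n)^{-1/8}$, and $\langle\sigma_0\sigma_z\rangle^{\rm free}_{\Lambda_{2n}}\ge cn^{-1/4}$ whenever $|z|=n\ge1$. Both follow from Chelkak et al. (2015, Theorems 1.1 and 1.2).
- **(I2)** Under $\pi$, a four-spin correlation is at most the sum, over the three pairings, of the products of two-spin correlations (Lebowitz, 1974).
- **(I3)** At $\beta_c$, under any boundary condition on $\Lambda_{4n}$, the annulus $\Lambda_{2n}\setminus\Lambda_n$ contains a circuit of plus spins surrounding $\Lambda_n$ with probability at least $c_0>0$, uniformly in $n\ge1$. The same holds for minus spins.
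- **(I4)** For $\beta<\beta_c$, and with any set of spins in $\Lambda_n$ fixed, $\langle\sigma_0\rangle^+_{\Lambda_n}-\langle\sigma_0\rangle^-_{\Lambda_n}\le C_\beta e^{-c_\beta n}$ (Ding et al., 2023, Corollary 1.6).

Fact (I3) is a standard consequence of the crossing bounds of Duminil-Copin et al. (2011, Theorem 1). By monotonicity it suffices to consider the minus boundary condition. With probability bounded below, the corresponding wired random-cluster model has an open circuit in $\Lambda_{2n}\setminus\Lambda_n$ and a dual circuit separating it from the boundary. The open circuit then receives a plus spin with probability $1/2$.

### 2.4 Related work

Lindsten et al. (2017) prove unbiasedness and consistency. The closest later work is that of Kuntz et al. (2024), who prove error bounds and central limit theorems and identify marginals of the target as optimal auxiliary distributions. These results keep the tree fixed. Corenflos et al. (2022) use trees of logarithmic depth for state-space smoothing, where each seam is a single time step. Golowich et al. (2026) give finite-particle guarantees and lower bounds for SMC on chains. We know of no earlier lower bound for D&C-SMC on a lattice that ranges over all binary decompositions.

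The principle that selection from $N$ samples supplies about $\log N$ units of information underlies the threshold of Chatterjee and Diaconis (2018). For two independent lists it underlies the mutual covering lemma of El Gamal and van der Meulen (1981). Mutual information between adjacent regions obeys an area law (Wolf et al., 2008), studied numerically for the Ising model by Wilms et al. (2011). These ideas suggest the order $M/\log N$, but they do not produce the critical factor. Machta (2006) argued heuristically, for a different notion of parallel depth, that Ising sampling is deepest at criticality.

Our construction applies the separator idea of nested dissection (George, 1973) recursively inside the separators. Our geometric lemma has qualitative relatives in packing theory: residual sets of disc packings have dimension greater than one (Larman, 1967), and packings with negligible contacts have infinite total perimeter (Novaga et al.). We need a sharp rate for parts of arbitrary shape, which we prove directly.

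Two supporting arguments adapt known techniques. The coupling in Lemma 3 follows the usual derivation of mixing from crossing bounds, as in Duminil-Copin et al. (2011). Lemma 4 is a tree version of the second-moment recursion of Cérou et al. (2011).

## 3 Methodology

### 3.1 Separating regions by frames

We describe trees from the root downwards, so that a merge appears as a split of one set into two. With marginals as targets, the weight for a split into $A$ and $B$ is $\pi_{A\cup B}/(\pi_A\pi_B)$, up to a constant. Define
$$\kappa(A,B)=\max_{a,b}\ \log\frac{\pi_{A\cup B}(a,b)}{\pi_A(a)\pi_B(b)}.$$
We shall arrange that $\kappa\le k/12$ at every split.

Let $P$ be a rectangle of sites. Its *$w$-frame* consists of the sites of $P$ within distance $w$ of the complement, and its *$w$-core* is the rest of $P$. If $P$ has perimeter $p$, then at criticality $\kappa$ between the core and the complement is $O(p/w)$ (Lemma 3). We can therefore split off the core once a frame of width about $p/k$ has been removed.

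*Example (One seam).* Informally, a seam of length $M$ needs a corridor of width $M/k$. We remove the corridor as a row of long bricks. Each brick needs a thinner corridor along both of its long sides, so the total length of corridor doubles while its width shrinks by a factor of about $k$. We reach the lattice scale after about $\log M/\log k$ repetitions. There, each split removes a length of order $k$. Above the critical temperature, a corridor of width $O(\log M)$ is enough and no repetition is needed.

### 3.2 A fractal decomposition

Fix integers $L\ge1$ and $K\ge\max\{9,2L\}$. For $j\ge1$, a *level-$j$ brick* is a rectangle whose shorter side is at most $K^j$ and whose longer side is at most $LK^j$. Algorithm 1 removes the sites of a rectangle $P$ from a current set $S$.

> **Algorithm 1:** $\mathsf{peel}(P,j)$
>
> 1. If $j\ge1$, cover the $K^j$-frame of $P$ by as few level-$j$ bricks contained in $P$ as possible. For each of these bricks $P'$ in turn, call $\mathsf{peel}(P',j-1)$.
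> 2. If $S\cap P$ and $S\setminus P$ are both non-empty, make them the children of $S$.
> 3. Record $S\cap P$ as a *piece* if it is non-empty, and set $S\leftarrow S\setminus P$.

To decompose a subset $S$ of a square of side $d\ge2$, where $d$ is a power of two, let $j$ be the largest positive integer with $LK^j\le d/2$. Put $j=0$ if there is none. Call $\mathsf{peel}(P,j)$ for each of the four quadrants $P$. Every resulting piece lies in a square of side $d/2$ and is decomposed in the same way. Starting from $S=\Lambda$, this gives a binary tree whose leaves are the sites.

### 3.3 Theoretical properties

Our first result applies to every tree sampler.

**Proposition 1.** *Consider an $N$-particle tree sampler with $\mathrm{ov}(X)\ge1/N$ and $1\le k\le M$.*

*(a) Let $\beta=\beta_c$. For every $\varepsilon\in(0,1)$ there are $c_\varepsilon>0$ and $k_\varepsilon$ such that, if $k\ge k_\varepsilon$,*
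$$\mathrm{span}\ \ge\ c_\varepsilon\,\frac Mk\,(2-\varepsilon)^{\log M/\log k}.$$

*(b) If $0<\beta\le\beta_c$, then $\mathrm{span}\ge c_\beta M/k$ for some $c_\beta>0$.*

In particular, a span of $O(\log M)$ requires $N\ge\exp(cM/\log M)$. The second result shows that the basic algorithm attains these bounds.

**Proposition 2.** *Fix $0<\beta\le\beta_c$ and $\varepsilon\in(0,1)$. Let $M$ be sufficiently large, $N\ge M^3$ and $k\le M$. There is a binary tree on which D&C-SIR with targets $\gamma_t\propto\pi_{V_t}$ satisfies*
$$\mathrm{Var}(\widehat Z/Z)\le4M^{-1/2},\qquad\mathrm{ov}(X)\ge1-M^{-1/4},$$
*and*
$$\mathrm{span}\ \le\ \begin{cases}C_\varepsilon\Big[\dfrac Mk\,(2+\varepsilon)^{\log M/\log k}+\log M\Big],&\beta=\beta_c,\\[2ex] C_\beta\Big[\dfrac Mk+\log M\Big],&\beta<\beta_c.\end{cases}$$

Let $D_\beta(M,N)$ be the least span of an $N$-particle tree sampler with overlap at least $1/2$. Suppose that $N\ge M^3$ and $\log N=M^{o(1)}$. Then both $k$ and $\log M/\log k$ tend to infinity, and the two propositions give
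$$D_{\beta_c}(M,N)=\frac M{\log N}\,2^{(1+o(1))\log M/\log\log N},\qquad D_\beta(M,N)\asymp\frac M{\log N}\quad(0<\beta<\beta_c).$$
The same formulas hold for the least depth of D&C-SIR. They are unchanged if the required overlap $1/2$ is replaced by any value between $1/N$ and $1-M^{-1/4}$.

## 4 Extensions

### 4.1 Normalizing constants

Suppose that a tree sampler also returns an estimate $\widehat Z\ge0$ with
$$\mathbb E\big[\widehat Z\,\mathbf 1\{X=\sigma\}\big]=Z\pi(\sigma)\quad\text{for all }\sigma.\tag{1}$$
This is the usual unbiasedness property. It holds for D&C-SIR and for mixture sampling (Kuntz et al., 2024, Theorem 3).

The quantity $\mathbb E[\min\{1,\widehat Z/Z\}\mathbf 1\{X=\sigma\}]$ is at most both $\mathbb P(X=\sigma)$ and $\pi(\sigma)$. Summing over $\sigma$ gives $\mathbb E\min\{1,\widehat Z/Z\}\le\mathrm{ov}(X)$. If the span is below the applicable bound in Proposition 1, the overlap is less than $1/N$, and Markov's inequality yields
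$$\mathbb P\big(\widehat Z\ge Z/\sqrt N\big)\le1/\sqrt N.$$
A tree that is too shallow thus underestimates $Z$ severely with high probability.

### 4.2 Tempering after a bisection

In the Ising experiment of Lindsten et al. (2017), the best variants follow merges with MCMC tempering. Sweeps over the whole torus already have span at least $M^2/k$. One might try to save time by updating only near the seam, or by updating many sites in parallel. At criticality both savings are limited.

A *local round* consists of an arbitrary selection of $N$ ancestors followed by a move. In the move, each new spin is a prescribed function of the particle's spins within distance one and of an auxiliary random variable. There is one such variable for each round, particle index and site. These variables are independent of each other and of the children's populations. An example is resampling followed by a checkerboard half-sweep of single-flip Metropolis updates, with the temperatures fixed in advance.

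**Proposition 3.** *Let $\beta=\beta_c$ and $k\ge1$. Consider an $N$-particle tree sampler with $\mathrm{ov}(X)\ge1/N$ whose root merges the two $(M/2)\times M$ halves of the torus. There is an absolute constant $c>0$ such that:*

*(a) If every site of $W_r$ is within distance $n$ of the opposite half, then $n+1\ge cM/k$.*

*(b) If the root forms $N$ pairs and then performs $n$ local rounds, then $n+1\ge c\sqrt{M/k}$.*

These bounds hold even if the children return exact samples from any distributions we choose. Part (a) places no limit on the number of MCMC steps.

## 5 Discussion

For the two-dimensional Ising model with $0<\beta\le\beta_c$, no choice of targets or merging rule lets D&C-SMC sample accurately with both logarithmic span and polynomially many particles. At criticality, polynomially many particles require a span that is superlinear in the side length. Mixture sampling and arbitrary updates of $\log N$ sites per node leave the asymptotic formula unchanged.

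The results concern whole configurations and normalizing constants. They do not rule out good estimates of a single expectation, such as the mean energy. The constants are also too large for the bounds to be informative on the $64\times64$ lattice of the original experiment. Proposition 2 uses exact marginals, so it does not say what can be achieved with inexpensive targets.

We have not treated $\beta>\beta_c$, and we do not know whether the square root in Proposition 3(b) is sharp. Lemma 2 below is purely geometric. It would give the same lower bound for any planar model satisfying the conclusion of Lemma 1 at all scales.

## References

Cérou, F., Del Moral, P., and Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.*, 47.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.*, 28.

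Chelkak, D., Hongler, C., and Izyurov, K. (2015). Conformal invariance of spin correlations in the planar Ising model. *Ann. of Math.*, 181. arXiv:1202.2838.

Corenflos, A., Chopin, N., and Särkkä, S. (2022). De-sequentialized Monte Carlo: a parallel-in-time particle smoother. *J. Mach. Learn. Res.*, 23.

Ding, J., Song, J., and Sun, R. (2023). A new correlation inequality for Ising models with external fields. *Probab. Theory Related Fields*, 186. arXiv:2107.09243.

Duminil-Copin, H., Hongler, C., and Nolin, P. (2011). Connection probabilities and RSW-type bounds for the two-dimensional FK Ising model. *Comm. Pure Appl. Math.*, 64. arXiv:0912.4253.

El Gamal, A. and van der Meulen, E. C. (1981). A proof of Marton's coding theorem for the discrete memoryless broadcast channel. *IEEE Trans. Inform. Theory*, 27.

Friedli, S. and Velenik, Y. (2017). *Statistical Mechanics of Lattice Systems*. Cambridge University Press.

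George, A. (1973). Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.*, 10.

Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D. J., and Krishnamurthy, A. (2026). Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887.

Kuntz, J., Crucinio, F. R., and Johansen, A. M. (2024). The divide-and-conquer sequential Monte Carlo algorithm: theoretical properties and limit theorems. *Ann. Appl. Probab.*, 34. arXiv:2110.15782.

Larman, D. G. (1967). On the Besicovitch dimension of the residual set of arbitrarily packed disks in the plane. *J. London Math. Soc.*, 42.

Lebowitz, J. L. (1974). GHS and other inequalities. *Comm. Math. Phys.*, 35.

Lindsten, F., Johansen, A. M., Naesseth, C. A., Kirkpatrick, B., Schön, T. B., Aston, J. A. D., and Bouchard-Côté, A. (2017). Divide-and-conquer with sequential Monte Carlo. *J. Comput. Graph. Statist.*, 26. arXiv:1406.4993.

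Machta, J. (2006). Complexity, parallel computation and statistical physics. *Complexity*, 11. arXiv:cond-mat/0510809.

Novaga, M., Paolini, E., and Stepanov, E. On the total surface area of potato packings. CVGMT preprint 6854.

Wilms, J., Troyer, M., and Verstraete, F. (2011). Mutual information in classical spin models. *J. Stat. Mech.* arXiv:1011.4421.

Wolf, M. M., Verstraete, F., Hastings, M. B., and Cirac, J. I. (2008). Area laws in quantum systems: mutual information and correlations. *Phys. Rev. Lett.*, 100.

## A Theoretical properties

### A.1 Lower bounds – Proof of Proposition 1

Let $w\le M$ be a power of two, possibly 1. Tile $\Lambda$ by aligned $w\times w$ squares, called *cells*. The cells form a torus of side $M/w$, in which we measure the distances between them. A set *owns* a cell if it contains at least three quarters of its sites. For disjoint sets $A,B$ and an integer $G\ge1$, a *$(w,G)$-contact of $A$ with $B$* is a cell owned by $A$ that lies within distance $G$ of a cell owned by $B$.

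Lemma 1 shows that independently sampled regions have few contacts at every scale. Lemma 2 shows that a partition with this property has many parts.

**Lemma 1.** *Let $A,B\subset\Lambda$ be disjoint and let $H\ge2$. Let $\mathcal A$ and $\mathcal B$ be independent random sets of at most $H$ configurations each, on $A$ and $B$ respectively. Suppose that $X_A\in\mathcal A$ and $X_B\in\mathcal B$ almost surely, and that $\mathrm{ov}(X)\ge1/H$.*

*If $\beta=\beta_c$, then for every $w$ and $G$ the number of $(w,G)$-contacts of $A$ with $B$ is at most $C_G\log H$. If $0<\beta<\beta_c$, the same holds for $w=1$, with a constant that also depends on $\beta$.*

*Proof.* We construct a test for dependence between $\sigma_A$ and $\sigma_B$ whose errors are exponentially small in the number of contacts. First let $\beta=\beta_c$.

*Step 1: Separated windows.* Let $R\ge2(G+1)$ be an integer depending only on $G$, to be chosen in Step 3. If $M/w\le2R+2$, the number of cells is bounded in terms of $G$ and we are done.

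Otherwise, greedily select contacts $Q_1,\dots,Q_m$ at mutual distance at least $2R+2$. This retains at least a fraction $(4R+3)^{-2}$ of all contacts, so it suffices to bound $m$. The *window* of $Q_i$ is the union of the cells within distance $R$ of it. The windows are disjoint and no edge joins two of them. Given the spins $\xi$ outside all windows, the configurations in the windows are therefore independent under $\pi$.

Choose a cell $Q_i'$ owned by $B$ within distance $G$ of $Q_i$, and put
$$u_i=w^{-15/8}\sum_{x\in A\cap Q_i}\sigma_x,\qquad v_i=w^{-15/8}\sum_{x\in B\cap Q_i'}\sigma_x.$$

*Step 2: Bounded correlated statistics.* Let $x,y$ be sites of one cell at distance $d\ge2$. Condition on the spins outside the two boxes of radius $\lfloor d/2\rfloor-1$ about them. By (I1) we obtain $\pi(\sigma_x\sigma_y)\le C(1+d)^{-1/4}$, a bound which is trivial for $d\le1$. Summing over pairs gives $\pi(u_i^2),\pi(v_i^2)\le C$. By (I2), also $\pi(u_i^4),\pi(v_i^4)\le C$.

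For $x\in Q_i$ and $y\in Q_i'$ we have $|x-y|\le(G+1)w$, so $\Lambda_{2|x-y|}(x)$ lies in the window. Griffiths' inequality and (I1) give
$$\pi(u_iv_i)\ge w^{-15/4}\big(\tfrac34w^2\big)^2\,c\,\big((G+1)w\big)^{-1/4}=:5\rho.$$
The number $\rho>0$ depends only on $G$.

Let $\varphi(u)=\max\{-\tau,\min\{u,\tau\}\}$. Then
$$|uv-\varphi(u)\varphi(v)|\le|uv|\,\mathbf 1\{\max(|u|,|v|)>\tau\}\le(u^4+v^4)/\tau^2.$$
We can thus fix $\tau\ge1$, depending only on $G$, such that $\pi(\varphi(u_i)\varphi(v_i))\ge4\rho$.

*Step 3: The influence of $\xi$.* For $x\in Q_i\cup Q_i'$, the window contains $\Lambda_{(R-G)w}(x)$. By (I1), the mean of $u_i+v_i$ under the plus boundary condition on the window is at most
$$2w^{2-15/8}\,C\big((R-G)w\big)^{-1/8}=2C(R-G)^{-1/8}.$$
The configurations for any two boundary conditions can be coupled to lie between those for the minus and plus conditions. Marking the second configuration by a prime, we get
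$$\mathbb E\big(|u_i-u_i'|+|v_i-v_i'|\big)\le4C(R-G)^{-1/8}.$$
Choose $R$ to make this at most $\rho/\tau$. The function $\varphi$ is 1-Lipschitz and bounded by $\tau$, and $\pi(\varphi(u_i))=0$ by symmetry. Hence, for every $\xi$,
$$\pi\big(\varphi(u_i)\varphi(v_i)\mid\xi\big)\ge3\rho,\qquad\big|\pi(\varphi(u_i)\mid\xi)\big|\le\rho/\tau.\tag{2}$$

*Step 4: The test.* Define a set of pairs of configurations on $A$ and $B$ by
$$E=\Big\{(a,b):\ \sum_{i=1}^m\varphi(u_i(a))\,\varphi(v_i(b))\ge2\rho m\Big\},$$
and let $\theta=\exp(-\rho^2m/(2\tau^4))$. We claim that
$$\pi_{A\cup B}(E^c)\le\theta,\qquad\pi_A\{a:(a,b)\in E\}\le\theta\quad\text{for every fixed }b.\tag{3}$$
In both cases the summands lie in $[-\tau^2,\tau^2]$ and are independent given $\xi$. In the first case their conditional means are at least $3\rho$, by (2). In the second, the numbers $\varphi(v_i(b))$ are constants in $[-\tau,\tau]$, so the conditional means are at most $\rho$. Hoeffding's inequality gives (3) after averaging over $\xi$.

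*Step 5: Comparison with $X$.* Put $\mu(a)=\mathbb P(a\in\mathcal A)$ and $\nu(b)=\mathbb P(b\in\mathcal B)$. Each has total mass at most $H$. By independence,
$$\mathbb P(X_A=a,X_B=b)\le\mu(a)\nu(b).$$
Let $E'=\{(a,b)\in E:\mu(a)\le\theta^{-1/2}\pi_A(a)\}$. By (3),
$$\mathbb P\big((X_A,X_B)\in E'\big)\le\theta^{-1/2}\sum_b\nu(b)\,\theta\le H\theta^{1/2},$$
$$\pi_{A\cup B}\big((E')^c\big)\le\theta+\theta^{1/2}\sum_a\mu(a)\le2H\theta^{1/2}.$$
The overlap is at most the sum of these two probabilities. Thus $1/H\le3H\theta^{1/2}$, which gives $m\le C_G\log H$.

Finally, let $0<\beta<\beta_c$ and $w=1$. Now $u_i$ and $v_i$ are single spins, joined by a path of at most $2G$ edges. Griffiths' inequality gives $\pi(u_iv_i)\ge(\tanh\beta)^{2G}=:4\rho$, and we take $\tau=1$. It also shows that the magnetization bound in (I1) persists for $\beta<\beta_c$. Steps 1 and 3–5 then apply unchanged. ∎

**Lemma 2.** *For every $\delta\in(0,1)$ there are an integer $G\ge1$ and a constant $C_\delta\ge2$ with the following property. Let $m\ge1$, and let $A_1,\dots,A_D$ partition $\Lambda$ into sets of at most $M^2/2$ sites. Suppose that, for all $i$ and $w$, the set $A_i$ has at most $m$ $(w,G)$-contacts with $A_{i+1}\cup\dots\cup A_D$. Then*
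$$D\ \ge\ \frac M{36m}\Big(\frac2{1+\delta}\Big)^{\log M/\log(C_\delta m)}.$$

*Proof.* Set
$$g=\lceil768/\delta\rceil,\qquad G=2g,\qquad L=\lceil6\cdot10^4g^2m/\delta\rceil,$$
and let $K$ be the least power of two with $K\ge6L/\delta$. Then $K\le C_\delta m$ for a suitable $C_\delta$.

Identify each site $z$ with the square $z+[0,1)^2$ in $\mathbb R^2/M\mathbb Z^2$, and give the points of $A_i$ the colour $i$. For $h\in\mathbb R^2$ define
$$f(h)=\mathrm{area}\{x:\ x\text{ and }x+h\text{ have different colours}\},\qquad F(w)=\sup_{|h|\le w}f(h).$$
The function $f$ is subadditive, so $F(nw)\le nF(w)$ for positive integers $n$. The ratio $F(w)/w$ measures the length of the seams at resolution $w$.

Two independent uniform points have different colours with probability at least $1/2$. Also, if two sites at distance one have different colours, the one with the earlier colour is a $(1,G)$-contact. There are at most $mD$ such contacts. These observations give
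$$F(M)\ge M^2/2,\qquad F(1)\le9mD.\tag{4}$$

We shall prove that, for every power of two $w$ with $Kw\le M$,
$$\frac{F(Kw)}{Kw}\le\frac{1+\delta}2\cdot\frac{F(w)}w.\tag{5}$$
The lemma then follows. Indeed, with $j=\lfloor\log M/\log K\rfloor$, (4) and (5) give
$$\frac M2\le\frac{F(M)}M\le\frac{F(K^j)}{K^j}\le\Big(\frac{1+\delta}2\Big)^j\,9mD,$$
and removing the integer part costs a factor of at most 2.

Fix $w$ and write $F=F(w)$.

*Step 1: There are few stray points.* For cells $Q,Q'$, let $p(Q,Q')$ be the probability that independent uniform points of $Q$ and $Q'$ have different colours. Summing over ordered pairs at distance at most one, including $Q=Q'$, we obtain
$$\sum p(Q,Q')\le w^{-4}\int_{|h|\le2w}f(h)\,dh\le32F/w^2.\tag{6}$$
Call a point *stray* if its colour does not own its cell. Such a point differs in colour from more than a quarter of that cell. The stray points therefore have total area at most $4w^2\sum_Qp(Q,Q)\le128F$.

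*Step 2: There are few long colours.* A *boundary pair* of a colour is an ordered pair of cells with a common side, such that the colour owns the first but not the second. Every boundary pair has $p(Q,Q')\ge3/16$ and belongs to only one colour. By (6), there are at most $171F/w^2$ boundary pairs in all.

Call a colour *long* if the cells it owns meet at least $L/4$ columns of cells, or at least $L/4$ rows. We claim that a long colour has at least $L/12$ boundary pairs. By symmetry, suppose that it meets $L/4$ columns.

If it owns no complete column, each of these columns contains a boundary pair. If it owns a complete column, it owns a cell in every row. Since it has at most $M^2/2$ sites, it owns at most two thirds of all cells. At least a third of the $M/w\ge L$ rows are then incompletely owned, and each of them contains a boundary pair.

This proves the claim. Hence there are at most $2052F/(Lw^2)$ long colours.

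*Step 3: Few changes of colour are isolated.* Fix $h$ with $w/2<|h|\le w$. Let $J$ be the set of points $x$ whose colour differs from that of $x+h$, so that $\mathrm{area}(J)\le F$. Let
$$J_0=\{x\in J:\ x+ih\notin J\text{ for all integers }0<|i|\le L\}.$$
Each $x\in J_0$ has two *runs*, $\{x-ih:0\le i<L\}$ and $\{x+ih:1\le i\le L\}$. Each run has a single colour, and the two colours differ.

By the definition of $J_0$, the translates $J_0+ih$ are disjoint as $i$ ranges over any $L$ consecutive integers. By Step 1, the integral over $x\in J_0$ of the number of stray points in its two runs is at most $256F$. The points $x$ for which this number is at least $g$ thus have area at most $256F/g$.

Consider any other $x\in J_0$. Each of its runs has at least $L-g\ge L/2$ points that are not stray. Suppose that the horizontal coordinate of $h$ exceeds $w/2$ in absolute value; the other case is symmetric. Since $Lw\le M/6$, a column of cells contains at most two points of a run. The colours of both runs are therefore long.

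Moreover, among the $g$ points of each run nearest to $x$, at least one is not stray. The cells of these two points are owned by the two colours. They lie within distance $g$ of the cell of $x$, and hence within distance $G$ of each other. The cell owned by the earlier colour is therefore one of that colour's contacts.

So $x$ lies in a cell within distance $g$ of one of the at most $m$ contacts of a long colour. By Step 2,
$$\mathrm{area}(J_0)\le\frac{256F}g+\frac{2052F}{Lw^2}\,m\,(2g+1)^2w^2\le\Big(\frac{256}g+\frac{2\cdot10^4g^2m}L\Big)F\le\frac{2\delta}3F.\tag{7}$$

*Step 4: Doubling.* Let $|y|\le Kw$. If $|y|\le Kw/2$, subadditivity gives $f(y)\le KF/2$.

Otherwise apply Step 3 with $h=y/K$. Let $n(x)$ be the number of $i\in\{0,\dots,K-1\}$ with $x+ih\in J$. Then $\int n(x)\,dx\le KF$, and $n(x)\ge1$ whenever $x$ and $x+y$ have different colours.

If $n(x)=1$, either the unique index $i$ is among the first $L$ or the last $L$, or else $x+ih\in J_0$. By (7),
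$$\mathrm{area}\{n=1\}\le2LF+K\,\mathrm{area}(J_0)\le\delta KF.$$
Integrating the inequality $2\cdot\mathbf 1\{n\ge1\}\le n+\mathbf 1\{n=1\}$ now gives $2f(y)\le(1+\delta)KF$. This proves (5). ∎

*Proof of Proposition 1.* Follow a path $t_0=r,t_1,\dots,t_\ell$ to a leaf, always moving to a child with the largest set of sites. Let $s_i$ be the other child of $t_i$, when there is one. Put $U_i=W_{t_0}\cup\dots\cup W_{t_i}$ and $U_{-1}=\emptyset$.

We construct an ordered partition of $\Lambda$. For $i=0,\dots,\ell$, list the following sets, omitting empty ones:

- first, $W_{t_i}\setminus U_{i-1}$, divided into at most $\lceil|W_{t_i}|/k\rceil$ parts of at most $\lceil k\rceil$ sites each;
- then $V_{s_i}\setminus U_i$, if $s_i$ exists.

By induction, the sites not yet listed after stage $i<\ell$ form the set $V_{t_{i+1}}\setminus U_i$. None remain after stage $\ell$, because $W_t=V_t$ at a leaf. Every part has at most $M^2/2$ sites, by the choice of path and because $k\le M$. The number $D$ of parts is at most twice the span.

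A part of the first kind owns at most $\lceil k\rceil$ cells at any scale, so it has at most $2k$ contacts.

For a part $A=V_{s_i}\setminus U_i$, the union of the later parts is $B=V_{t_{i+1}}\setminus U_i$. Apply condition 2 of the definition successively at $t_0,\dots,t_i$. It shows that $X_A$ is the restriction of a configuration returned by $s_i$, and that $X_B$ is the restriction of one returned by $t_{i+1}$. These two populations are independent, so Lemma 1 applies with $H=N$.

At $\beta_c$, the hypotheses of Lemma 2 therefore hold with $m=C_\delta'k$. Choose $\delta$ such that $2/(1+\delta)>2-\varepsilon$. Since $\log(C_\delta C_\delta'k)/\log k\to1$ as $k\to\infty$, part (a) follows.

For part (b), the inequalities (4) use only contacts with $w=G=1$. They thus hold with $m=C_\beta k$. Together with $F(M)\le MF(1)$, they give $D\ge M/(18m)$. ∎

### A.2 Upper bounds – Proof of Proposition 2

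**Lemma 3.** *Let $P$ be a rectangle with sides at most $M/2$, and let $p$ be its perimeter, that is, the number of edges leaving it. Let $A\subset P$ and $B\subset\Lambda\setminus P$ be non-empty.*

*(a) For every $\beta\ge0$, we have $\kappa(A,B)\le4\beta p$.*

*(b) If $\beta=\beta_c$, $w\ge9$ and $A$ lies in the $w$-core of $P$, then $\kappa(A,B)\le Cp/w$.*

*(c) For $\beta<\beta_c$ there is $C_\beta$ such that, if $w\ge C_\beta\log M$ and $A$ lies in the $w$-core of $P$, then $\kappa(A,B)\le1$.*

*Proof.* Write $\pi(a\mid b)=\pi(\sigma_A=a\mid\sigma_B=b)$. Since $\pi_A(a)$ is an average of these probabilities, it suffices to bound $\pi(a\mid b)/\pi(a\mid b')$ for all $a,b,b'$.

(a) Changing the spins outside $P$ changes the Boltzmann weight of each configuration in $P$ by a factor of at most $e^{2\beta p}$. The same is true of the sum of these weights. Hence conditional probabilities in $P$ change by a factor of at most $e^{4\beta p}$.

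(b) Put $s=\lfloor w/9\rfloor$, and let $\Gamma$ be the set of sites of $P$ at distance $4s+1$ from the complement. Cover $\Gamma$ by $m\le Cp/w$ boxes $\Lambda_s(z)$ with $z\in\Gamma$. This is possible because $p\ge8w$ when the core is non-empty. Each $\Lambda_{4s}(z)$ lies in the frame and so avoids $A\cup B$.

Let $E^+$ be the event that each of the $m$ annuli $\Lambda_{2s}(z)\setminus\Lambda_s(z)$ contains a surrounding circuit of plus spins. Define $E^-$ in the same way with minus spins. By (I3) and the FKG inequality,
$$\pi(E^\pm\mid\sigma_A=a,\sigma_B=b)\ge c_0^m\quad\text{for all }a,b.\tag{8}$$
Every lattice path from $B$ to $A$ visits $\Gamma$. On $E^+$ it must therefore meet a plus spin in the frame, and on $E^-$ a minus spin.

We couple $\sigma\sim\pi(\cdot\mid\sigma_B=b)$ with $\sigma^+\sim\pi(\cdot\mid\sigma_B=+)$. Regard $B$ as already revealed. As long as some unrevealed site is adjacent to $B$, or to a revealed site where $\sigma=-1$, reveal one such site in both configurations. Draw its two spins from their conditional laws using the same uniform variable. Monotonicity preserves $\sigma\le\sigma^+$.

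When this process stops, all revealed neighbours of the unrevealed set are plus in both configurations. The two conditional laws on that set coincide, and we complete the configurations identically. If $\sigma\in E^+$, the process never reaches $A$, so $\sigma_A=\sigma_A^+$. By (8),
$$\pi(a\mid+)\ge\pi(\sigma_A=a,\,E^+\mid\sigma_B=b)\ge c_0^m\,\pi(a\mid b).$$

Now replace $b$ by $b'$ and explore through the plus spins of $\sigma^+$ instead. The same argument, with the event $\sigma^+\in E^-$, gives $\pi(a\mid b')\ge c_0^m\pi(a\mid+)$. The required ratio is thus at most $c_0^{-2m}$.

(c) Reveal the spins of $A$ one at a time. For $x\in A$, the box $\Lambda_w(x)$ avoids $B$. By monotonicity and (I4), replacing $b$ by $b'$ changes the conditional probability of each successive spin by at most $Ce^{-cw}$. Each such probability is at least $(1+e^{8\beta})^{-1}$. The ratio is therefore at most $(1+C'e^{-cw})^{M^2}$, which is at most $e$ when $C_\beta$ is large enough. ∎

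**Lemma 4.** *Run D&C-SIR on a tree $T$ with $\gamma_t\propto\pi_{V_t}$. Suppose that $\omega\ge1$ and $\kappa\le\log\omega$ at every split. Then*
$$\mathrm{Var}(\widehat Z/Z)\le(1+\omega^2/N)^{|T|}-1,\qquad1-\mathrm{ov}(X)\le\tfrac12\mathrm{Var}(\widehat Z/Z)^{1/2}.$$

*Proof.* Rescaling the targets changes neither $X$ nor $\widehat Z/Z$. We may therefore take $\gamma_t=\pi_t:=\pi_{V_t}$ and $Z=1$. At a node with children $t_1,t_2$, write $x=(x_1,x_2)$. The weight is
$$w_t(x)=\frac{\pi_t(x)}{\pi_{t_1}(x_1)\pi_{t_2}(x_2)}\le\omega.$$

Let $\widehat\gamma_t$ be $\widehat Z_t$ times the weighted empirical distribution at $t$. Conditioning on the children shows by induction that $\mathbb E\widehat\gamma_t(x)=\pi_t(x)$. In particular, (1) holds. Define
$$S_t(x,y)=\frac{\mathbb E[\widehat\gamma_t(x)\widehat\gamma_t(y)]}{\pi_t(x)\pi_t(y)},\qquad h_t(x)=\sum_yS_t(x,y)\pi_t(y)=\frac{\mathbb E[\widehat Z_t\widehat\gamma_t(x)]}{\pi_t(x)}.$$
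The $N$ pairs at $t$ are conditionally independent, and the two children are independent. Separating distinct and equal particle indices gives
$$S_t(x,y)=\Big(1-\frac1N\Big)S_{t_1}(x_1,y_1)S_{t_2}(x_2,y_2)+\frac{\mathbf 1\{x=y\}\,w_t(x)}{N\pi_t(x)}\,h_{t_1}(x_1)h_{t_2}(x_2).\tag{9}$$

We construct functions $e_t\ge0$ and numbers $\eta_t$ such that
$$S_t\le1+e_t,\qquad\sum_ye_t(x,y)\pi_t(y)\le\eta_t\quad\text{for all }x.$$
These inequalities imply $h_t\le1+\eta_t$. At a leaf, take $e_t(x,y)=\mathbf 1\{x=y\}/(N\pi_t(x))$ and $\eta_t=1/N$.

At an internal node, let $e_t$ be $e_{t_1}+e_{t_2}+e_{t_1}e_{t_2}$ plus the last term of (9). To sum the first two terms, use that $\pi_{t_1}$ and $\pi_{t_2}$ are marginals of $\pi_t$. For the product, use $\pi_t\le\omega\,\pi_{t_1}\pi_{t_2}$. We may thus take
$$\eta_t=\eta_{t_1}+\eta_{t_2}+\omega\eta_{t_1}\eta_{t_2}+\frac\omega N(1+\eta_{t_1})(1+\eta_{t_2}).$$
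It follows that
$$1+\omega\eta_t\le(1+\omega\eta_{t_1})(1+\omega\eta_{t_2})(1+\omega^2/N).$$
Hence $\eta_r\le(1+\omega^2/N)^{|T|}-1$. Since $\mathbb E\widehat Z^2=\sum_xh_r(x)\pi(x)\le1+\eta_r$, the variance bound follows.

Finally, (1) gives
$$\sum_\sigma|\pi(\sigma)-\mathbb P(X=\sigma)|\le\mathbb E|\widehat Z-1|\le\mathrm{Var}(\widehat Z)^{1/2}.\qquad∎$$

*Proof of Proposition 2.* It suffices to construct trees of the stated depth with $\kappa\le k/12$ at every split. For such a tree, take $\omega=N^{1/12}$. Then $\omega^2/N\le M^{-5/2}$ and $|T|\le2M^2$, so Lemma 4 gives
$$\mathrm{Var}(\widehat Z/Z)\le\exp(2M^{-1/2})-1\le4M^{-1/2}$$
and the stated overlap.

*The critical case.* Use the tree of Section 3.2 with $L=\lceil8/\varepsilon\rceil$. In every call $\mathsf{peel}(P,j)$, the rectangle $P$ has sides at most $M/2$ and perimeter at most $4LK^{j+1}$. If $j\ge1$, its $K^j$-frame has been removed from the current set before the split is made. Lemma 3(a) for $j=0$ and Lemma 3(b) for $j\ge1$ therefore give $\kappa\le C_0LK$, with an absolute constant $C_0$.

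Set $K=\lfloor k/(12C_0L)\rfloor$. Since $k\ge3\log M$, we have $K\ge\max\{9,2L\}$ for large $M$.

Let $b_j$ be the largest number of calls made in removing a level-$j$ brick, counting the initial call. Then $b_1=1$. The $K^j$-frame of a level-$(j+1)$ brick is covered by $K$ level-$j$ bricks along each long side and $\lceil K/L\rceil$ along each short side. Hence
$$b_{j+1}\le1+\big(2K+2\lceil K/L\rceil\big)b_j\le K(2+4/L)\,b_j,$$
and so $b_j\le K^{j-1}(2+4/L)^{j-1}$.

Consider a square of side $d$, with $j$ as in Section 3.2. If $j=0$, at most three splits reduce its subset to pieces in the quadrants. If $j\ge1$, the frame of each quadrant is covered by at most $4\lceil d/(2LK^j)\rceil\le4d/(LK^j)$ bricks. The number of splits is then at most
$$4\Big(1+\frac{4d\,b_j}{LK^j}\Big)\le\frac{20d}{LK}\,(2+4/L)^{j-1}.$$

The pieces are decomposed in separate subtrees. Each root-to-leaf path thus passes through at most one such stage for each $d=M,M/2,\dots,2$. Therefore
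$$\mathrm{depth}(T)\le\frac{40M}{LK}\,(2+\varepsilon/2)^{\log M/\log K}+3\log_2M.$$
As $M\to\infty$ we have $LK\asymp k$ and $\log K/\log k\to1$, uniformly over $N\ge M^3$. This gives the stated bound.

*The case $\beta<\beta_c$.* Put $K=\lfloor k/96\rfloor$ and $w=\lceil C_\beta\log M\rceil$, so that $w/K$ is bounded in terms of $\beta$. Since $\beta<1/2$, Lemma 3(a) gives $\kappa\le k/12$ when we split off the current sites in any rectangle with sides at most $\min\{K,M/2\}$.

We again work quadrant by quadrant in a square of side $d$. If $d\le2K$, split off the quadrants directly. Otherwise, cover the $w$-frame of a quadrant by at most $4\lceil w/K\rceil\lceil d/(2K)\rceil$ such rectangles inside it, and split these off in turn. Then split off the rest of the quadrant, for which Lemma 3(c) gives $\kappa\le1\le k/12$.

Each stage takes $O_\beta(1+d/k)$ splits. Summing over $d$ gives depth $O_\beta(M/k+\log M)$. ∎

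### A.3 Tempering – Proof of Proposition 3

Choose the origin so that the halves are aligned with the cell grids. Let $A$ and $B$ consist of the sites in the left and right halves, respectively, at distance greater than $n$ from the opposite half. Let $w$ be the least power of two with $w\ge4(n+1)$, so that $w<8(n+1)$.

If $w>M/4$, then $n+1>M/32$ and both conclusions hold. Otherwise the cells on the two sides of a seam are owned by $A$ and $B$ respectively. Hence $A$ has at least $M/w\ge M/(8(n+1))$ $(w,1)$-contacts with $B$.

(a) The root does not redraw $A\cup B$, so Lemma 1 applies with $H=N$. It gives $M/(n+1)\le Ck$.

(b) Follow the ancestry of the output through the $n$ rounds. Each move has range one, so $X_A$ is determined by:

- the configuration of the left child from which the output descends;
- the particle index of its ancestor in each of the $n$ rounds;
- the auxiliary variables attached to sites in the left half.

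Let the first two items range over all their possible values. This produces a set $\mathcal A$ of at most $N^{n+1}$ configurations that contains $X_A$. The set $\mathcal A$ depends only on the left child's population and the auxiliary variables in the left half, whatever the selection rule.

Define $\mathcal B$ in the same way on the right. The two sets are independent, so Lemma 1 applies with $H=N^{n+1}$. It gives $M/(n+1)\le C(n+1)k$, as required. ∎
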